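# The Price of Deterministic Policies in Offline Reinforcement Learning with Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether offline reinforcement learning (RL) in discounted linear MDPs can return a deterministic stationary policy when the dataset covers only the expected feature vector of an optimal policy. Efficient algorithms for this setting return mixtures of softmax policies, although a deterministic optimal policy always exists. We show that this randomization cannot be removed. With feature dimension $d$ and effective horizon $H$, learning a deterministic policy, or any mixture of deterministic policies, to constant accuracy takes $\exp(\widetilde\Theta(\min\{d,H\}))$ samples. The lower bound holds with two actions and a constant coverage coefficient. If the covered optimal policy is itself deterministic, polynomially many samples suffice, but polynomial time does not unless $\mathrm{NP}=\mathrm{RP}$. With one constraint, no amount of data suffices to learn a mixture of deterministic policies. Under concentrability, in contrast, the sample complexity is polynomial for any number of constraints.

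## 1 Introduction

We study the form of the policy that an offline RL algorithm has to return. When the model is known, the answer is classical. A discounted MDP has a deterministic stationary optimal policy. With $I$ constraints, it is enough to draw one of $I+1$ such policies at the start and follow it forever [1, 4]. These policies are attractive in safety-critical applications because they treat a state the same way on every visit.

One difficulty in offline RL is that the dataset covers only part of the MDP. In linear MDPs, it is enough to cover a single vector, the expected feature of an optimal policy. Hong and Tewari [9] give a primal-dual algorithm for discounted problems under this *feature coverage* assumption, with or without constraints. They state the same guarantee under the more traditional concentrability assumption.

Their algorithm returns a mixture of softmax policies, so it draws a fresh random action at every step. The softmax enters through a no-regret update and looks like a by-product of the analysis. Can it be replaced by an argmax? More generally, can any learner return a mixture of deterministic policies?

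The answer depends on the coverage assumption. Under concentrability, polynomially many samples suffice. Under feature coverage, the task needs exponentially many samples without constraints and is impossible with one constraint. Feature coverage can reveal the average effect of two actions without revealing either effect. A policy that flips a coin on every visit follows the averaged dynamics. A policy that fixes its choices in advance is a random walk in a random environment, and it can travel in the opposite direction.

**Table 1.** Offline RL in discounted linear MDPs, by form of output.

| Coverage of $\pi^*$ | Output | Constraints | Samples | Polynomial time | Reference |
|---|---|---|---|---|---|
| Feature | Softmax mixture | No | poly | Yes | [6, 13] |
| Feature | Softmax mixture | Yes | poly | Yes | [9] |
| Feature | Deterministic, or a mixture of such | No | $e^{\widetilde\Theta(\min\{d,H\})}$ | No | **Theorems 4, 7** |
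| Feature, $\pi^*$ deterministic | Deterministic | No | poly | No, unless NP = RP | **Theorem 8** |
| Feature | Mixture of deterministic | Yes | $\infty$ | No | **Theorem 9** |
| Concentrability | Mixture of $I+1$ deterministic | Yes | poly | Not studied here | **Theorem 10** |

### 1.1 Related Work

The first two rows of Table 1 list earlier guarantees for randomized outputs. They serve as comparisons, and our proofs do not use them. To our knowledge, no earlier work separates deterministic from randomized outputs in linear MDPs with a covered optimal policy.

**Offline RL with feature coverage.** In the episodic setting, Jin, Yang and Wang [10] return a greedy policy, with an error that depends on the expected uncertainty of individual features. Zanette, Wainwright and Brunskill [20] replace this by the uncertainty of the expected feature, using a softmax actor. Gabbianelli et al. [6], Hong and Tewari [9], and Neu and Okolo [13] obtain guarantees of the second kind in the discounted setting. Our results show that no method returning a greedy policy with fixed tie-breaking can match these discounted guarantees.

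**Lower bounds for offline RL.** Hardness is known when only value functions are realizable [5, 17, 19], and under Bellman completeness with partial coverage [12]. Those results rule out every form of output. Our instances are exact linear MDPs, for which a randomized policy is easy to learn. Like [5], our basic construction places data on unreachable states. Appendix C removes this feature.

**Randomization under uncertainty.** Randomized memoryless policies can beat deterministic ones in partially observed [15], Bayesian [7] and robust [18] problems. Optimizing over deterministic policies is NP-hard under partial observability [11] or constraints [3]. In our unconstrained results, the MDP is fully observed, planning is easy, and an optimal policy is covered. The random walk effect and the crossing-time recursion that we use are due to Solomon [16]. The effect is related to Parrondo's paradox [8].

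## 2 Preliminaries

**Notations.** We write $[k]=\{1,\dots,k\}$, and $\|\cdot\|$ is the Euclidean or operator norm. The point mass at $s$ is $\delta_s$. A matrix $\Lambda$ has pseudoinverse $\Lambda^\dagger$ and column space $\mathrm{Col}(\Lambda)$.

An MDP has finite state and action spaces $\mathcal S$ and $\mathcal A$, an initial state $s_0$, a known reward $r\in[0,1]$, an unknown kernel $P$, and a discount factor $\gamma$. Let $H=1/(1-\gamma)$. A *policy* is stationary and Markov, and it is *deterministic* if it is a map from $\mathcal S$ to $\mathcal A$. Its normalized value is $J(\pi)=(1-\gamma)V^\pi(s_0)\in[0,1]$, and
$$\mathrm{sub}(\pi)=\max_{\pi'}J(\pi')-J(\pi).$$
A *mixture* draws one policy at time zero and follows it forever. Its value is the average value of its components.

### 2.1 Linear MDP

**Assumption 1 (Linear MDP).** There are a known map $\varphi:\mathcal S\times\mathcal A\to\mathbb R^d$, a known vector $\theta$, and unknown signed measures $\psi_1,\dots,\psi_d$ with
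$$r(s,a)=\langle\varphi(s,a),\theta\rangle,\qquad P(s'|s,a)=\langle\varphi(s,a),\psi(s')\rangle .$$
They satisfy $\|\varphi(s,a)\|\le1$, $\|\theta\|\le\sqrt d$ and $\sum_l\|\psi_l\|_1^2\le d$.

This is the normalization of [9] with $D_\psi=1$. Let $\Psi$ be the matrix with rows $\psi_l$, and write $\varphi(s,\pi)=\sum_a\pi(a|s)\varphi(s,a)$. Then $Q^\pi(s,a)=\langle\varphi(s,a),\zeta^\pi\rangle$, where $\zeta^\pi=\theta+\gamma\Psi V^\pi$ and $\|\zeta^\pi\|\le\sqrt dH$.

### 2.2 Offline Learning and Data Coverage

The dataset consists of $n$ independent triples $(s,a,s')$ with $(s,a)\sim\mu_B$ and $s'\sim P(\cdot|s,a)$. Let $\mu^\pi$ and $\nu^\pi$ be the normalized discounted state-action and state occupancy measures. Define
$$\lambda^\pi=\mathbb E_{\mu^\pi}[\varphi],\qquad\Lambda=\mathbb E_{\mu_B}[\varphi\varphi^\top].$$
We consider the two coverage conditions studied in [9]. In both, the learner knows $C^*$.

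**Assumption 2 (Feature coverage).** Some optimal policy $\pi^*$ has $\lambda^{\pi^*}\in\mathrm{Col}(\Lambda)$ and $\|\Lambda^\dagger\lambda^{\pi^*}\|^2\le C^*$.

**Assumption 3 (Concentrability).** Some optimal policy $\pi^*$ has $\mu^{\pi^*}(s,a)\le C^*\mu_B(s,a)$ for all $(s,a)$.

A weaker measure of feature coverage is $\kappa(\pi)=(\lambda^\pi)^\top\Lambda^\dagger\lambda^\pi$, taken to be infinite if $\lambda^\pi\notin\mathrm{Col}(\Lambda)$. Assumption 2 implies $\kappa(\pi^*)\le\sqrt{C^*}$. Our lower bounds hold under Assumption 2, and our upper bounds under that assumption use only the bound on $\kappa(\pi^*)$.

Learners may use internal randomness. A learner that returns a mixture can instead return one sampled component, with the same expected suboptimality. Lower bounds on $\mathbb E[\mathrm{sub}(\hat\pi)]$ for deterministic outputs therefore also apply to mixtures of deterministic policies.

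## 3 Hard Instance Design

Consider a corridor with two actions at each position. The fast action moves right with probability $3/8$ and left with probability about $0.56$. The slow action moves right with probability $1/8$ and never moves left. The uniformly random policy drifts left, so it almost never sees the far end.

Now suppose that the labels of the two actions are hidden. A deterministic policy picks the slow action at about half of the positions. It never retreats past such a position, and it crosses the corridor in linear time. We place a trap at the far end, where the data has almost no mass. A second corridor without a trap ensures that an exactly optimal policy is covered.

The following version serves both the statistical and the computational lower bound. Its parameters are integers $k,N,M\ge1$, a number $v\in(0,1]$, and functions $u_1,\dots,u_M:[N]\times\{\pm1\}\to[-1,1]$. Set $\alpha=1+v/17$ and $\rho=\alpha^2$. Then
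$$\rho\le1+v/8,\qquad\alpha\ge e^{v/18},\qquad 1\le Z:=\sum_{i=1}^k\alpha^{-(i-1)}\le18/v .$$

**States and features.** The actions are $\pm1$. The states are:

- the states $s_0$, $s_{\rm goal}$ and $s_{\rm trap}$;
- corridor states $(c,i,x)$, for each corridor $c\in\{\pm1\}$, level $i\in[k]$ and index $x\in[N]$;
- probe states $o_{c,i}$, for each corridor and level.

The dimension is $4kM+4$. The standard basis vectors are named $e_{+1},e_{-1},e_{\rm goal},e_{\rm trap}$ and $e_{c,i,j,\sigma}$, where $j\in[M]$ and $\sigma\in\{\pm1\}$. Set $\varphi(s_0,c)=e_c$, $\varphi(s_{\rm goal},\cdot)=e_{\rm goal}$, $\varphi(s_{\rm trap},\cdot)=e_{\rm trap}$, and
$$\varphi((c,i,x),a)=\frac1{2M}\sum_{j,\sigma}\bigl(1+\sigma u_j(x,a)\bigr)e_{c,i,j,\sigma},\qquad
\varphi(o_{c,i},\cdot)=\bar\varphi_{c,i}:=\frac1{2M}\sum_{j,\sigma}e_{c,i,j,\sigma}.$$
Let $\theta=\mathbf 1-e_{\rm trap}$. The reward is $0$ in the trap and $1$ elsewhere.

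**Transitions.** The hidden parameter is $\omega=(c^*,b)$. Here $c^*\in\{\pm1\}$ is the safe corridor, and $b_{c,i,j}\in\{\pm1\}$ are labels. For $i\in[k]$, let $U_{c,i}$ be uniform on $\{(c,i,x):x\in[N]\}$. At the two ends, put
$$U_{c,0}=U_{c,1},\qquad U_{c^*,k+1}=\delta_{s_{\rm goal}},\qquad U_{-c^*,k+1}=\delta_{s_{\rm trap}}.$$
For $y\in[-1,1]$, define $p(y)=(2+y)/8$, $q(y)=\rho(1+y)/4$, and
$$K_{c,i}(y)=p(y)U_{c,i+1}+q(y)U_{c,i-1}+\bigl(1-p(y)-q(y)\bigr)U_{c,i}.$$
This is a probability measure because $p+q\le15/16$. Set
$$\psi_c=U_{c,1},\quad\psi_{\rm goal}=\delta_{s_{\rm goal}},\quad\psi_{\rm trap}=\delta_{s_{\rm trap}},\quad\psi_{c,i,j,\sigma}=K_{c,i}(\sigma b_{c,i,j}).$$
All features are probability vectors and all $\psi_l$ are probability measures, so Assumption 1 holds. Since $K_{c,i}$ is affine,
$$P(\cdot|(c,i,x),a)=K_{c,i}\Bigl(\frac1M\sum_jb_{c,i,j}u_j(x,a)\Bigr),\qquad P(\cdot|o_{c,i},a)=K_{c,i}(0).\tag{1}$$

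**Data.** The distribution $\mu_B$ gives mass $1/6$ to each of $(s_0,+1)$, $(s_0,-1)$ and $(s_{\rm goal},+1)$. It gives mass $\alpha^{-(i-1)}/(4Z)$ to each $(o_{c,i},+1)$. It does not depend on $\omega$ and may be revealed to the learner.

### 3.1 Analysis

For a policy $\pi$, define
$$\bar u_{c,i,j}=\frac1N\sum_{x,a}\pi(a|c,i,x)\,u_j(x,a),\qquad\mathrm{imb}_{c,i}(\pi)=\frac1{M^2}\sum_j\bar u_{c,i,j}^2 .$$
Call $\pi$ *balanced* if $\mathrm{imb}_{c,i}(\pi)=0$ for all $(c,i)$. Call it *unbalanced* if $\mathrm{imb}_{c,i}(\pi)\ge v$ for all $(c,i)$.

The index $x$ is redrawn uniformly at every step. By (1), the level inside corridor $c$ is therefore a Markov chain. From level $i$, it moves right with probability $p(y_i)$ and left with probability $q(y_i)$, where
$$y_i=\frac1M\sum_jb_{c,i,j}\bar u_{c,i,j}.\tag{2}$$
A left move at level $1$ leaves the level unchanged.

We show in turn that balanced policies are covered, that unbalanced policies reach the end of their corridor, and that the dataset hides $\omega$.

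### 3.2 Bounding Coverage of Balanced Policies

**Lemma 1.** Any balanced policy that plays $c^*$ at $s_0$ has value $1$ and satisfies Assumption 2 with $C^*=2\cdot10^5M/v^3$.

*Proof.* The policy never reaches the trap, so its value is $1$. Its level chain has $p=1/4$ and $q=\rho/4$.

Let $m_i=\rho^{-(i-1)}$. We have $m_ip=m_{i+1}q$, and no mass returns after leaving level $k$ to the right. Hence one step of the chain maps the measure $m$ on $[k]$ to a measure that is at most $m$. The initial law $\delta_1$ is at most $m$, so the law at every time is at most $m$. The discounted occupancy $\nu_i$ of level $i$ thus satisfies $\nu_i\le\alpha^{-2(i-1)}$.

By balance, the mean feature at level $i$ is $\bar\varphi_{c^*,i}$. Therefore
$$\lambda^\pi=(1-\gamma)e_{c^*}+\nu^\pi(s_{\rm goal})e_{\rm goal}+\sum_i\nu_i\bar\varphi_{c^*,i}\in\mathrm{Col}(\Lambda).$$
The features $f_l$ in the support of $\mu_B$ are orthogonal. If $f_l$ has probability $\mu_l$, then
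$$\Bigl\|\Lambda^\dagger\sum_la_lf_l\Bigr\|^2=\sum_l\frac{a_l^2}{\mu_l^2\|f_l\|^2}.\tag{3}$$
Using $\|\bar\varphi_{c,i}\|^2=1/(2M)$, we get
$$\|\Lambda^\dagger\lambda^\pi\|^2\le72+32MZ^2\sum_i\alpha^{-2(i-1)}\le72+32MZ^3\le2\cdot10^5M/v^3.\qquad\square$$

### 3.3 Bounding Value of Unbalanced Policies

**Lemma 2.** Suppose $H\ge650k/v$ and $\omega$ is uniformly random. Every fixed unbalanced policy satisfies $\mathbb E_\omega[1-J_\omega(\pi)]\ge0.45$.

*Proof.* Fix a corridor. The variables $y_i$ in (2) are independent and symmetric, with $\mathbb E y_i^2=\mathrm{imb}_{c,i}(\pi)\ge v$. For $|y|\le1$,
$$\frac12\left(\frac{q(y)}{p(y)}+\frac{q(-y)}{p(-y)}\right)=\rho\left(1-\frac{y^2}{4-y^2}\right)\le\rho\left(1-\frac{y^2}4\right).$$
It follows that $\mathbb E[q(y_i)/p(y_i)]\le(1+v/8)(1-v/4)\le1-v/8$.

Given $b$, let $t_i$ be the expected time to go from level $i$ to level $i+1$. It is finite because $p\ge1/8$. Conditioning on the first step gives
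$$t_1=\frac1{p(y_1)},\qquad t_i=\frac1{p(y_i)}+\frac{q(y_i)}{p(y_i)}\,t_{i-1}.$$
Since $t_{i-1}$ is independent of $y_i$, we have $\mathbb Et_i\le8+(1-v/8)\mathbb Et_{i-1}$. By induction, $\mathbb Et_i\le64/v$. The expected time to cross the corridor is thus at most $64k/v$.

Let $T$ be the hitting time of the trap, so that $1-J_\omega(\pi)=\mathbb E[\gamma^T\mid\omega]$. The first action equals $-c^*$ with probability $1/2$, and the pair formed by that action and $c^*$ is independent of $b$. On this event we use $\gamma^T\ge1-T/H$ to obtain
$$\mathbb E_\omega[1-J_\omega(\pi)]\ge\frac12\left(1-\frac{1+64k/v}H\right)\ge0.45.\qquad\square$$

### 3.4 Bounding Information in the Dataset

**Lemma 3.** Under the conditions of Lemma 2, the output $\hat\pi$ of any learner with $n$ samples satisfies
$$\mathbb E[1-J_\omega(\hat\pi)]\ge0.45\left(\Pr(\hat\pi\text{ is unbalanced})-\frac n2e^{-v(k-1)/18}\right).$$

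*Proof.* Let $\mathcal E$ be the event that no sample comes from a probe of level $k$. A union bound gives
$$\Pr(\mathcal E^c)\le\frac n2\alpha^{-(k-1)}\le\frac n2e^{-v(k-1)/18}.$$
By (1), the transition law of every other pair in the support of $\mu_B$ does not depend on $\omega$. Each dataset in $\mathcal E$ therefore has the same probability under all $\omega$. Conditional on $\mathcal E$, the parameter $\omega$ is uniform and independent of $\hat\pi$. Apply Lemma 2 when $\mathcal E$ holds and $\hat\pi$ is unbalanced, and use $1-J_\omega\ge0$ otherwise. $\square$

## 4 Main Results

The simplest choice of parameters gives our main lower bound.

**Theorem 4.** Let $k=\lfloor\min\{(d-4)/4,\,H/650\}\rfloor\ge1$ and $n\le\frac15e^{(k-1)/18}$. Consider any learner that uses $n$ samples and returns a deterministic policy or a mixture of deterministic policies. There is an instance with dimension $d$, effective horizon $H$, two actions and at most $d$ states that satisfies Assumptions 1 and 2 with $C^*=2\cdot10^5$, and on which
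$$\mathbb E[\mathrm{sub}(\hat\pi)]\ge0.4 .$$
In particular, $\mathrm{sub}(\hat\pi)>1/5$ with probability at least $1/4$.

*Proof.* Take $N=M=v=1$ and $u_1(1,a)=a$, and pad with zero coordinates up to dimension $d$. There are $4k+3\le d$ states. Playing uniformly in the corridors is balanced, so Lemma 1 applies for every $\omega$. Every deterministic policy is unbalanced. By Lemma 3, the expected suboptimality averaged over $\omega$ is at least $0.45\cdot0.9>0.4$, so it is this large for some $\omega$. The last claim follows from $\mathrm{sub}\le1$. $\square$

**Remark 1.** Adding noise to a greedy policy does not help. Suppose the output satisfies $|\pi(+1|s)-\pi(-1|s)|\ge\Delta$ at every state. The same proof with $v=\Delta^2$ gives an $e^{\Omega(\min\{d,H\})}$ lower bound for each fixed $\Delta>0$, with $C^*=2\cdot10^5\Delta^{-6}$.

**Remark 2.** Stationarity is essential. Drawing in advance an independent action from $\pi(\cdot|s)$ for every state and every time gives a time-dependent deterministic policy with expected value $J(\pi)$. So Theorem 4 has no counterpart for episodic problems with time-dependent policies.

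For a nearly matching upper bound, we learn a very accurate randomized policy and round it. The first step uses pessimistic evaluation over a finite class. For later use, we allow several rewards $r_0=r,r_1,\dots,r_I$, each satisfying Assumption 1, with values $J_0,\dots,J_I$. See Appendix A for the proof.

**Lemma 5.** Let $\mathcal P$ be either the class of all policies or the class of deterministic policies. Fix $\kappa\ge1$ and $\eta\in(0,1)$. From $\mathrm{poly}(d,H,\kappa,\log|\mathcal A|,1/\eta)$ samples, one can compute a finite set $\Pi\subseteq\mathcal P$ and numbers $L_i(\pi)\ge0$ with the following properties.

(a) With probability at least $1-\eta$, $L_i(\pi)\le J_i(\pi)$ for all $i$ and all $\pi\in\Pi$.

(b) Fix any $\pi^\circ\in\mathcal P$ with $\kappa(\pi^\circ)\le\kappa$. With probability at least $1-\eta$, some $\pi\in\Pi$ has $L_i(\pi)\ge J_i(\pi^\circ)-\eta$ for all $i$.

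In particular, if such a $\pi^\circ$ maximizes $J_0$, then the maximizer of $L_0$ has expected suboptimality at most $3\eta$.

The cost of the rounding step is controlled by either the horizon or the dimension, regardless of the number of states. See Appendix B for the proof.

**Lemma 6.** Let $\pi$ be a policy and let $\pi'$ be a deterministic policy with $\pi(\pi'(s)|s)\ge1/A$ for all $s$. For every integer $\ell\ge1$,
$$\mathrm{sub}(\pi')\le A^\ell\,\mathrm{sub}(\pi)+\gamma^\ell\qquad\text{and}\qquad\mathrm{sub}(\pi')\le A(2AH)^d\,\mathrm{sub}(\pi).$$

**Theorem 7.** Let $A=\min\{|\mathcal A|,d+1\}\ge2$ and $\epsilon\in(0,1)$. Under Assumptions 1 and 2, some learner returns a deterministic policy with $\mathbb E[\mathrm{sub}(\hat\pi)]\le\epsilon$ for sample size
$$n=\mathrm{poly}(d,H,C^*,\log|\mathcal A|,1/\epsilon)\cdot\exp\Bigl(\mathcal O\bigl(\min\{d\log(AH),\ H\log A\,\log(2/\epsilon)\}\bigr)\Bigr).$$

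*Proof.* Let $\ell=\lceil H\log(2/\epsilon)\rceil$ and $G=\min\{A^\ell,A(2AH)^d\}$. Apply Lemma 5 to the class of all policies with $\eta=\epsilon/(6G)$. It gives a policy $\pi$ with $\mathbb E[\mathrm{sub}(\pi)]\le\epsilon/(2G)$.

By Carathéodory's theorem, we can replace each $\pi(\cdot|s)$ by a distribution on at most $A$ actions with the same mean feature. This preserves expected rewards and transitions. Let $\hat\pi(s)$ be a most likely action. Lemma 6 gives $\mathrm{sub}(\hat\pi)\le G\,\mathrm{sub}(\pi)+\epsilon/2$. $\square$

Fix $\epsilon<0.4$ and $C^*\ge2\cdot10^5$, and let $n^*$ be the minimax sample complexity with two actions. For large $\min\{d,H\}$, Theorems 4 and 7 give
$$\Omega(\min\{d,H\})\le\log n^*\le\mathcal O\bigl(\min\{d\log H,H\}+\log(dH)\bigr).$$
Thus $\log n^*=\widetilde\Theta(\min\{d,H\})$, where the tilde hides a factor $\log(dH)$. When $H\le d\le2^H$, the bounds match and $\log n^*=\Theta(H)$.

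### 4.1 Result on Deterministic Target Policies

The covered optimal policy in Theorem 4 is randomized. If it is deterministic, the statistical obstacle disappears and a computational one takes its place.

**Theorem 8.** Consider instances that satisfy Assumptions 1 and 2 with a deterministic $\pi^*$.

(a) Some learner returns a deterministic policy with $\mathbb E[\mathrm{sub}(\hat\pi)]\le\epsilon$ from $\mathrm{poly}(d,H,C^*,\log|\mathcal A|,1/\epsilon)$ samples.

(b) Suppose a learner receives $\varphi$ and $\theta$ as rational tables and runs in time polynomial in their size, $H$ and $C^*$. If it returns a deterministic policy with $\mathbb E[\mathrm{sub}(\hat\pi)]\le1/3$ on all such instances with two actions, then $\mathrm{NP}=\mathrm{RP}$.

*Proof.* Part (a) is Lemma 5 for deterministic policies.

For (b), we reduce from positive 1-in-3 SAT, which is NP-complete [14]. The input is a list of three-element sets $T_1,\dots,T_M\subseteq[N]$. A solution is a vector $(a_x)\in\{\pm1\}^N$ with $\sum_{x\in T_j}a_x=-1$ for every $j$. Use the construction of Section 3 with
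$$u_j(x,a)=\frac12\Bigl(a\,\mathbb I\{x\in T_j\}+\frac1N\Bigr),\quad v=\frac1{(MN)^2},\quad k=1+\frac{18(N+M)}v,\quad H=\frac{650k}v .$$
The size of the tables, the horizon and the coefficient $C^*$ of Lemma 1 are polynomial in $N+M$.

At each level $(c,i)$, a deterministic policy defines an assignment $a_x=\pi(c,i,x)$, and
$$\bar u_{c,i,j}=\frac1{2N}\Bigl(1+\sum_{x\in T_j}a_x\Bigr).$$
The bracket is an even integer. Hence $\mathrm{imb}_{c,i}(\pi)=0$ if the assignment is a solution, and $\mathrm{imb}_{c,i}(\pi)\ge v$ otherwise.

The reduction draws $\omega$ uniformly, simulates the samples, and runs the learner up to its time bound. None of this requires knowing a solution. All probabilities are rationals of polynomial length, so the simulation error can be made exponentially small. The reduction accepts if one of the $2k$ assignments in $\hat\pi$ is a solution. It never accepts an unsatisfiable input.

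Suppose a solution exists. Playing it at every level gives a balanced deterministic policy, so by Lemma 1 the learner's guarantee applies for every $\omega$. The learner uses $n=\mathrm{poly}(N+M)$ samples. For large inputs, Lemma 3 gives
$$\Pr(\hat\pi\text{ is unbalanced})\le\frac{1/3}{0.45}+\frac n2e^{-(N+M)}<0.8 .$$
A deterministic policy that is not unbalanced plays a solution at some level. So the reduction accepts with constant probability, and $\mathrm{NP}=\mathrm{RP}$. $\square$

Appendix C shows that part (b) persists when the optimal policy is unique. It also extends Theorem 4 to trajectories collected by a behavior policy.

## 5 Extension to Offline Constrained RL

We now maximize $J_0(\pi)$ subject to $J_i(\pi)\ge\tau_i$ for $i\in[I]$. The coverage assumptions refer to an optimal policy of this problem. Slater's condition holds with margin $\phi$ if some policy has $J_i\ge\tau_i+\phi$ for all $i\in[I]$.

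Under feature coverage, one constraint makes mixtures of deterministic policies unlearnable.

**Theorem 9.** There are two instances with $d=3$, $\gamma=2/3$, two actions, one constraint and Slater margin $1/6$ that satisfy Assumptions 1 and 2 with $C^*=3$ and have the following property. For every $n$ and every learner that returns a mixture of deterministic policies, on one of the instances $J_1(\hat\pi)\le\tau_1-1/6$ with probability at least $1/2$.

*Proof.* The states are $s_0$, $s_{\rm goal}$ and $o$, and the actions are $\pm1$. Set
$$\varphi(s_0,a)=e_a,\qquad\varphi(o,\cdot)=\tfrac12(e_{+1}+e_{-1}),\qquad\varphi(s_{\rm goal},\cdot)=e_{\rm goal}.$$
Let $\theta_0=e_{+1}+e_{-1}$, $\theta_1=e_{\rm goal}$ and $\tau_1=1/2$. In instance $b\in\{\pm1\}$, put $\psi_b=\psi_{\rm goal}=\delta_{s_{\rm goal}}$ and $\psi_{-b}=\delta_{s_0}$. Let $\mu_B$ be uniform on $(o,+1)$ and $(s_{\rm goal},+1)$.

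A policy that plays $b$ at $s_0$ with probability $x$ has $J_0=1/(1+2x)$ and $J_1=1-J_0$. So $x=1/2$ is optimal, and $x=1$ gives Slater margin $1/6$. The optimal feature occupancy is $\frac12\varphi(o,\cdot)+\frac12e_{\rm goal}$, and (3) gives $C^*=3$.

The law of the data does not depend on $b$. Let $w$ be the weight that the returned mixture puts on policies playing $+1$ at $s_0$. Then $J_1=2w/3$ if $b=+1$, and $J_1=2(1-w)/3$ if $b=-1$. One of the events $w\le1/2$ and $w\ge1/2$ has probability at least $1/2$. On that event, $J_1\le1/3$ in the corresponding instance. $\square$

Under concentrability, the classical form of the solution can be learned.

**Theorem 10.** Let $I\ge0$ and $\epsilon,\delta\in(0,1)$. Under Assumptions 1 and 3, some learner uses $\mathrm{poly}(d,H,C^*,\log|\mathcal A|,1/\epsilon,1/\delta)$ samples and returns a mixture $\hat\pi$ of at most $I+1$ deterministic policies such that, with probability at least $1-\delta$,
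$$J_0(\hat\pi)\ge J_0(\pi^*)-\epsilon\qquad\text{and}\qquad J_i(\hat\pi)\ge\tau_i-\epsilon\quad\text{for all }i\in[I].$$

*Proof.* Every occupancy measure is a convex combination of occupancy measures of deterministic policies [1, 4]. Write $\mu^{\pi^*}=\sum_jw_j\mu^{\pi_j}$ with $w_j>0$. Each $\mu^{\pi_j}$ is supported within the support of $\mu_B$, so $\lambda^{\pi_j}\in\mathrm{Col}(\Lambda)$. By Jensen's inequality,
$$\sum_jw_j\kappa(\pi_j)\le\mathbb E_{\mu^{\pi^*}}[\varphi^\top\Lambda^\dagger\varphi]\le C^*d .$$

Apply Lemma 5 to deterministic policies with $\eta=(\min\{\epsilon,\delta\}/3)^2$ and $\kappa=C^*d/\eta$. Call $j$ bad if the conclusion of part (b) fails for $\pi_j$. Indices with $\kappa(\pi_j)>\kappa$ have total weight at most $\eta$, so the expected weight of bad indices is at most $2\eta$. By Markov's inequality, with probability at least $1-2\sqrt\eta-\eta\ge1-\delta$, this weight is at most $\sqrt\eta$ and part (a) holds.

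On this event, replace each good $\pi_j$ by the member of $\Pi$ given by part (b), and each bad one by any member of $\Pi$. For every $i$, the average of $L_i$ under this mixture is at least $J_i(\pi^*)-\eta-\sqrt\eta\ge J_i(\pi^*)-\epsilon$.

The learner maximizes the average of $L_0$ over mixtures on $\Pi$, subject to the average of $L_i$ being at least $\tau_i-\epsilon$ for each $i\in[I]$. This linear program is feasible and has value at least $J_0(\pi^*)-\epsilon$. A basic optimal solution has at most $I+1$ nonzero weights. Part (a) transfers its guarantees from $L_i$ to $J_i$. $\square$

## 6 Conclusion

The randomization used by offline primal-dual algorithms is necessary under feature coverage. Requiring deterministic stationary policies costs exponentially many samples, is NP-hard when the covered optimal policy is deterministic, and is impossible with one constraint. The two statistical obstacles vanish under concentrability.

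Our bounds on $\log n^*$ differ by a factor of $\log H$ when $d$ is much smaller than $H$, and we leave this gap open. The learners in our upper bounds use exhaustive search, and we have not optimized their polynomial factors. It would also be interesting to know how much memory a deterministic policy needs to escape Theorem 4.

## Appendix A: Proof of Lemma 5

Set $\xi=\eta/(12dH)$ and $B=\kappa/\xi$.

### A.1 Lower Bounds from the Lagrangian

For $\lambda\in\mathbb R^d$, define
$$\nu_\lambda=(1-\gamma)\delta_{s_0}+\gamma\Psi^\top\lambda,\qquad R(\pi,\lambda)=\sum_s\nu_\lambda(s)\varphi(s,\pi)-\lambda .$$
Since $\langle\zeta_i^\pi,\varphi(s,\pi)\rangle=V_i^\pi(s)$ and $\zeta_i^\pi=\theta_i+\gamma\Psi V_i^\pi$, we have
$$J_i(\pi)=\langle\theta_i,\lambda\rangle+\langle\zeta_i^\pi,R(\pi,\lambda)\rangle .$$
This is the Lagrangian identity used in [6, 9]. It implies
$$F_i(\pi,\lambda):=\langle\theta_i,\lambda\rangle-\sqrt dH\|R(\pi,\lambda)\|\le J_i(\pi).$$
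Because $\|\Psi^\top x\|_1\le\sqrt d\|x\|$, the function $F_i(\pi,\cdot)$ is $3dH$-Lipschitz.

Write $\lambda^\circ$ and $\nu^\circ$ for the occupancies of $\pi^\circ$. The flow equation gives $\nu_{\lambda^\circ}=\nu^\circ$, so
$$R(\pi,\lambda^\circ)=\sum_s\nu^\circ(s)\bigl(\varphi(s,\pi)-\varphi(s,\pi^\circ)\bigr),\qquad F_i(\pi,\lambda^\circ)=J_i(\pi^\circ)-\sqrt dH\|R(\pi,\lambda^\circ)\|.\tag{4}$$

### A.2 Constructing the Policy Class

We construct $\Pi$ so that, with probability at least $1-\eta/2$, it contains a policy with $\|R(\pi,\lambda^\circ)\|\le3\xi$.

Let $\pi_z(a|s)\propto\exp\langle z,\varphi(s,a)\rangle$. Let $\mathcal Z$ be a $\xi$-net of the ball of radius $\log|\mathcal A|/\xi$, with $\log|\mathcal Z|\le d\log(1+2\log|\mathcal A|/\xi^2)$. We claim that for every measure $\nu\ge0$ of mass at most one, some $z\in\mathcal Z$ satisfies
$$\Bigl\|\sum_s\nu(s)\bigl(\varphi(s,\pi_z)-\varphi(s,\pi^\circ)\bigr)\Bigr\|\le2\xi.\tag{5}$$
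The argument is that of regularized maximum entropy estimation [2]. The vector in (5) is the gradient of
$$h(z)=\sum_s\nu(s)\Bigl(\log\sum_ae^{\langle z,\varphi(s,a)\rangle}-\langle z,\varphi(s,\pi^\circ)\rangle\Bigr).$$
We have $h\ge0$ and $h(0)\le\log|\mathcal A|$. So a minimizer of $h(z)+\xi\|z\|$ lies in the ball and has $\|\nabla h\|\le\xi$. The Hessian of $h$ is a weighted sum of feature covariances and has norm at most one. Moving to the nearest point of the net proves (5).

**All policies.** Take $\Pi=\{\pi_z:z\in\mathcal Z\}$ and apply (5) with $\nu=\nu^\circ$.

**Deterministic policies.** Set aside $m=\lceil2\kappa/(\eta\xi^2)\rceil$ samples. Let $\mathcal S_1$ consist of their next states and $s_0$. For each $z\in\mathcal Z$, draw a deterministic policy $\tilde\pi_z$ by sampling $\tilde\pi_z(s)\sim\pi_z(\cdot|s)$, independently over states and independently of the data. Let $\Pi$ contain every deterministic policy that agrees with some $\tilde\pi_z$ outside $\mathcal S_1$. Then
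$$\log|\Pi|\le(m+1)\log|\mathcal A|+\log|\mathcal Z|.$$

We first bound the squared masses of the states outside $\mathcal S_1$. For a data triple $(\bar s,\bar a,s')$, let $f=\langle\varphi(\bar s,\bar a),\Lambda^\dagger\lambda^\circ\rangle$ and $p_s=\Pr(s'=s)$. Then $\mathbb Ef^2=\kappa(\pi^\circ)\le\kappa$. For $s\ne s_0$,
$$\nu^\circ(s)=\gamma\langle\psi(s),\Lambda\Lambda^\dagger\lambda^\circ\rangle=\gamma\,\mathbb E[f\,\mathbb I\{s'=s\}].$$
By the Cauchy–Schwarz inequality and the bound $p(1-p)^m\le1/m$,
$$\mathbb E\sum_{s\notin\mathcal S_1}\nu^\circ(s)^2\le\sum_s\mathbb E[f^2\mathbb I\{s'=s\}]\,p_s(1-p_s)^m\le\frac\kappa m.\tag{6}$$

Given $\mathcal S_1$, choose $z$ from (5), with $\nu$ the restriction of $\nu^\circ$ to $\mathcal S\setminus\mathcal S_1$. Let $\pi\in\Pi$ equal $\pi^\circ$ on $\mathcal S_1$ and $\tilde\pi_z$ elsewhere. Then $R(\pi,\lambda^\circ)$ is the vector in (5) plus
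$$\sum_{s\notin\mathcal S_1}\nu^\circ(s)\bigl(\varphi(s,\tilde\pi_z)-\varphi(s,\pi_z)\bigr).$$
Given $\mathcal S_1$, these summands are independent and have mean zero. By (6), the expected squared norm of their sum is at most $\kappa/m$. By Markov's inequality, the norm is at most $\xi$ with probability at least $1-\eta/2$, as required.

### A.3 Estimating the Lower Bounds

Let $\Gamma_\pi=\mathbb E[\varphi(s',\pi)\varphi(\bar s,\bar a)^\top]$. For $\beta\in\mathbb R^d$,
$$R(\pi,\Lambda\beta)=(1-\gamma)\varphi(s_0,\pi)+(\gamma\Gamma_\pi-\Lambda)\beta .$$
Estimate $\Lambda$ and each $\Gamma_\pi$ by sample means over
$$\Bigl\lceil2(Bd/\xi)^2\log\bigl(4d^2(|\Pi|+1)/\eta\bigr)\Bigr\rceil$$
fresh samples. Apply Hoeffding's inequality to each matrix entry and take a union bound. With probability at least $1-\eta/2$, all estimates have operator-norm error at most $\xi/B$.

Let $\hat F_i(\pi,\beta)$ be the resulting plug-in estimate of $F_i(\pi,\Lambda\beta)$. On this event, its error is at most $3dH\xi$ for all $i$, all $\pi\in\Pi$ and all $\|\beta\|\le B$. Define
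$$L_i(\pi)=\max\Bigl\{0,\ \max_{\|\beta\|\le B}\hat F_i(\pi,\beta)-3dH\xi\Bigr\}.$$
Part (a) follows from $F_i\le J_i$.

For part (b), let $t=\xi^2/\kappa$ and $\beta=(\Lambda+t\,\mathrm{Id})^{-1}\lambda^\circ$. Diagonalizing $\Lambda$ gives $\|\beta\|^2\le\kappa(\pi^\circ)/t\le B^2$. Also, $\|\lambda^\circ-\Lambda\beta\|=t\|\beta\|\le\xi$. For the policy $\pi$ found in Section A.2, the Lipschitz bound and (4) give
$$L_i(\pi)\ge F_i(\pi,\Lambda\beta)-6dH\xi\ge F_i(\pi,\lambda^\circ)-9dH\xi\ge J_i(\pi^\circ)-12dH\xi=J_i(\pi^\circ)-\eta .$$
The total number of samples is polynomial in the stated parameters. $\square$

## Appendix B: Proof of Lemma 6

Let $\mathrm{gap}(s,a)=V^*(s)-Q^*(s,a)\ge0$. Let $g_t$ and $g_t'$ be the expectations of $\mathrm{gap}(s_t,a_t)$ under $\pi$ and $\pi'$. Telescoping gives
$$\mathrm{sub}(\pi)=(1-\gamma)\sum_{t\ge0}\gamma^tg_t,$$
and likewise for $\pi'$. Any trajectory with $t+1$ actions is at most $A^{t+1}$ times as likely under $\pi'$ as under $\pi$. Since gaps are nonnegative,
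$$g_t'\le A^{t+1}g_t.\tag{7}$$

**Bound in terms of the horizon.** By (7), the terms with $t<\ell$ contribute at most $A^\ell\,\mathrm{sub}(\pi)$ to $\mathrm{sub}(\pi')$. The remaining terms sum to
$$(1-\gamma)\gamma^\ell\,\mathbb E^{\pi'}[V^*(s_\ell)-V^{\pi'}(s_\ell)]\le\gamma^\ell.$$

**Bound in terms of the dimension.** Let $\Phi'$ be the matrix with rows $\varphi(s,\pi'(s))^\top$, and let $u(s)=\mathrm{gap}(s,\pi'(s))$. The state transition matrix of $\pi'$ is $\Phi'\Psi$. The $d\times d$ matrix $W=\Psi\Phi'$ has the same nonzero eigenvalues, so its eigenvalues $\omega_1,\dots,\omega_d$ have modulus at most one. For $|x|<1$,
$$Y(x):=\sum_{t\ge0}g_t'x^t=g_0'+x\,\varphi(s_0,\pi')^\top(\mathrm{Id}-xW)^{-1}\Psi u .$$
Define
$$\chi(x)=\det(\mathrm{Id}-xW)=\prod_l(1-\omega_lx)=\sum_j\chi_jx^j.$$
Then $\sum_j|\chi_j|\le2^d$ and $|\chi(\gamma)|\ge H^{-d}$. By Cramer's rule, $\chi Y$ is a polynomial of degree at most $d$. Its power series therefore stops at degree $d$, and
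$$H^{-d}Y(\gamma)\le|\chi(\gamma)Y(\gamma)|=\Bigl|\sum_{j+t\le d}\chi_jg_t'\gamma^{j+t}\Bigr|\le2^d\sum_{t\le d}\gamma^tg_t'\le2^dA^{d+1}\sum_{t\ge0}\gamma^tg_t .$$
The last step uses (7). Multiplying by $(1-\gamma)H^d$ completes the proof. $\square$

## Appendix C: Refinements of the Lower Bounds

### C.1 Trajectories of a Behavior Policy

Theorem 4 also holds when $\mu_B$ is the occupancy measure of a behavior policy and the learner sees $n$ of its complete trajectories. This version uses a third action, one more coordinate, and $C^*=\mathcal O(H^2)$.

Add an action $0$. At corridor states, it has feature $e_{\rm trap}$. At $s_0$, it has a new feature $e_0$ with reward $1$ and
$$\psi_0=\tfrac12\delta_{s_{\rm trap}}+\tfrac14\delta_{s_{\rm goal}}+\sum_{c,i}\frac{\alpha^{-(i-1)}}{8Z}\delta_{o_{c,i}} .$$
Elsewhere, it is identical to the other actions. The behavior policy is uniform at $s_0$ and plays $0$ everywhere else.

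The distinct features visited by this policy are orthogonal. Each feature in the original support receives at least $1/(12H)$ times its original mass. By (3), $C^*=\mathcal O(H^2)$.

A trajectory visits a probe of level $k$ with probability at most $\alpha^{-(k-1)}/12$. All other trajectories have probabilities that do not depend on $\omega$. The proof of Lemma 3 therefore applies once we check Lemma 2 for deterministic policies that use the new action.

Playing $0$ at $s_0$ loses at least $\gamma/2\ge0.45$. A policy that plays $0$ inside a corridor can be coupled with the policy that plays $+1$ there instead. The two agree until action $0$ is played, and from then on the first policy earns nothing. So its loss is at least as large, and Lemma 2 still holds.

### C.2 A Unique Optimal Policy

Theorem 8(b) holds even if all optimal policies agree at every state they visit, apart from $s_{\rm goal}$, where the two actions are identical.

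Let $\xi=2^{-(N+M)}$. For each of the $4kN$ corridor state-action pairs $(s,a)$, add a coordinate $e_{s,a}$ with reward $1$ and a new probe with that feature. Replace $\varphi(s,a)$ by $(1-\xi)\varphi(s,a)+\xi e_{s,a}$. Replace $\mu_B$ by $(1-\xi)\mu_B$ plus mass $\xi$ spread uniformly over the new probes. For a satisfiable input, fix a solution. Set $\psi_{s,a}=\delta_{s_{\rm goal}}$ if $a$ is the action that the solution prescribes at $s$, and $\psi_{s,a}=\delta_{s_{\rm trap}}$ otherwise.

A policy now has value $1$ exactly when it enters corridor $c^*$ and plays this solution at every level. The level occupancies in Lemma 1 can only decrease. By (3), the coverage coefficient is at most $4C^*+(4kN)^2$, which is still polynomial.

The new feature table does not depend on the solution. The reduction gives the learner this table together with samples from the *unmodified* instance. These samples are within total variation distance $n\xi$ of the correct ones. By coupling, the value of every policy differs between the two instances by at most $\xi H$. The learner therefore has expected suboptimality at most $1/3+\xi(n+H)=1/3+o(1)$ on the unmodified instance, and the proof of Theorem 8(b) goes through.
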